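# Growing a Self-concordant Tree: Adaptive Addition of Scenarios in Multistage Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multistage stochastic convex programs with nonnegative costs whose scenario tree grows one node at a time. A new node may be chosen after the current solution has been seen. Each node has at most $n$ variables and a compact feasible set with a $\vartheta$-self-concordant barrier. For a fixed cost budget, we give a deterministic interior point decomposition algorithm with the following guarantee. After every addition it either holds, in implicit form, a feasible policy within the budget, or reports correctly that no policy meets the budget and the set constraints with relative margin $\rho$. In exact real arithmetic its amortized cost per node is $\tilde O(n^3\vartheta\ln(2/\rho))$, which is polylogarithmic in the size of the tree for any number of stages. Under a Slater condition, the optimization work in a whole run of adaptive scenario generation is therefore nearly linear in the size of the final tree and polylogarithmic in the accuracy. If in addition the first stage cost is at least one, a $(1+\epsilon)$-optimal policy can be kept after every addition at the price of a further factor $1/\epsilon$, up to logarithms. We prove that this factor is necessary in the barrier oracle model for trees with at least $1/\epsilon$ nodes.

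## 1 Introduction

This paper is about the cost of re-solving a multistage stochastic convex program while scenarios are being added to it. A node $v$ of the scenario tree has a parent $a(v)$, a set of children $\mathcal D_v$, and a decision $x_v\in\mathbb R^{n_v}$ with $n_v\le n$. A *policy* is a vector $x=(x_v)$. The problem is

$$\min\ \Theta_{\rm root}(x)\quad \text{s.t.}\quad x_v\in G_v,\quad Q_vx_v=q_v+T_vx_{a(v)}\quad\text{for all }v, \tag{1}$$

where $\Theta_v(x)=c_v(x_v)+\sum_{u\in\mathcal D_v}\Theta_u(x)$, and the term in $T_v$ is absent at the root. We also allow *max nodes*, at which the sum over children is replaced by a maximum. An empty maximum is zero.

We make the following assumptions.

- The set $G_v$ is compact and convex with nonempty interior. It has a self-concordant barrier $B_v$ of complexity value at most $\vartheta$, where $\vartheta\ge1$. An oracle evaluates $B_v$ and its first two derivatives.
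- A point $o_v$ with $B_v(o_v)\le\min B_v+1$ is given.
- The matrix $Q_v$ has full row rank. The cost $c_v$ is affine, is nonnegative on $G_v$, and includes the weight of the node.

Complete recourse is not assumed. Nodes arrive one at a time as new leaves, and they may depend in any way on earlier outputs. We are given a bound $N\ge2$ on their number. We count oracle calls and exact operations on real numbers, including square roots.

Several ways of growing a model reduce to adding leaves. A new scenario adds a branch and raises the unnormalized weights of its existing ancestors. Each such increase is represented by a leaf that copies the ancestor's decision and carries the additional cost. A new constraint on an old decision is also a leaf. Max nodes cover scenario generation in robust optimization [22]. They also cover refinements of an aggregated tree [4, 20] that can only raise a recourse function. For this, a subtree that may later be refined is hung from a max node that copies its parent's decision, and the refinement is attached to the same max node.

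Chen and Mehrotra [6], extending Zhao [23], studied the self-concordance of the barrier recourse functions on a fixed scenario tree. They bounded the number of first stage Newton steps, assuming complete recourse and exact solution of all later centering problems. Warm starts and adaptive addition of scenarios had worked well in two-stage computations [15], and they asked whether this carries over to many stages. The difficulty is that one new leaf can force a change in the first stage decision, and through it in every other decision.

We answer this question with a different decomposition algorithm, which solves no nonlinear subproblem exactly. Call a policy *$\rho$-interior* if $x_v\in\rho o_v+(1-\rho)G_v$ for all $v$. Our results are as follows.

1. **Fixed budget (Theorem 5.1).** Fix $\beta>0$. After every arrival the algorithm holds a feasible policy of cost below $\beta$, or reports correctly that no feasible $\rho$-interior policy costs at most $(1-\rho)\beta$. All arrivals together take $\tilde O(Nn^3\vartheta\ln(2/\rho))$ operations, where $\tilde O$ hides a fixed power of $\ln(N\vartheta\ln(2/\rho))$. Any one decision of the policy can be read in $O(n^2\ln N)$ operations.
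2. **Optimization (Theorem 5.2).** Under a Slater condition, logarithmically many such runs carry out adaptive scenario generation to any prescribed accuracy. If the first stage cost is also at least one, about $1/\epsilon$ runs keep a $(1+\epsilon)$-optimal policy after every arrival.
3. **Lower bounds (Theorem 5.3).** Keeping a $(1+\epsilon)$-optimal policy requires $\Omega(N\min\{N,1/\epsilon\})$ oracle calls, even with two stages and constant $n$ and $\vartheta$. If leaves may also be deleted, the fixed budget problem with $\rho$ of order $1/N$ requires $\Omega(N^2)$ calls.

Earlier analyses of warm starts [8, 12, 21] bound the number of Newton steps after a sufficiently small perturbation, and each step involves the whole problem. For a fixed linear instance of (1), the small treewidth algorithm of Dong, Lee and Ye [10] takes about $Nn^3$ operations, up to logarithms. Applying either approach after every arrival gives a total that is quadratic in $N$. Our bound for the entire sequence is within a factor $\vartheta$ and logarithms of the bound in [10] for one solve.

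The closest dynamic results known to us concern special linear programs. Van den Brand, Liu and Sidford [3] applied an interior point method to a growing network. Chen et al. [5] solved the incremental minimum cost flow problem with a fixed budget in almost linear total time. Our budget formulation, and its use for approximate optimization, follow these papers. Bhattacharya, Kiss and Saranurak [2] treat packing and covering programs with polynomial dependence on the inverse accuracy. We know of no earlier polylogarithmic amortized bound for (1), even in the linear case.

The algorithm replaces each barrier by a quadratic model, which it renews only when the decision at that node has drifted. This idea appears in partial updating for interior point methods [7, 10, 14], in incremental Newton methods [18], and in relinearization on trees in robotics [13]. The optimal barrier value is a familiar potential in analytic center cutting plane methods [11]. The main new step is Lemma 3.1: over *any* window of time, the squared displacement of the nodes whose models are not renewed is paid for by the increase of this potential, up to a small error per step. Adding the lengths of individual steps would instead give a bound quadratic in the length of the window.

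Section 2 describes the algorithm for the barrier problem, and Section 3 bounds its number of steps. Section 4 implements the steps by decomposition. Section 5 treats problem (1) and proves the lower bounds. Section 6 concludes.

## 2 Barrier Problem on a Growing Tree

In Sections 2–4 we ignore the costs. For the analysis we normalize $\min B_v=0$, and we use only the weaker assumption $B_v(o_v)\le2$. The *barrier value* of a tree is

$$\inf\Big\{\sum_vB_v(x_v)\ :\ x_v\in{\rm int}\,G_v,\ \ Q_vx_v=q_v+T_vx_{a(v)}\text{ for all }v\Big\}. \tag{2}$$

It does not decrease when a leaf is added.

### 2.1 Quadratic Models of Self-Concordant Barriers

Write $\|h\|_z=(h^T\nabla^2B(z)h)^{1/2}$, and let $\|\cdot\|_z^*$ be the dual norm.

**Definition 2.1** (Nesterov and Nemirovskii [17]). *A $C^3$ function $B$ on ${\rm int}\,G$ with positive definite Hessian is a self-concordant barrier of complexity value $\vartheta$ if it tends to infinity at the boundary and, for all $z\in{\rm int}\,G$ and all $h$,*
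$$|\nabla^3B(z)[h,h,h]|\le2\|h\|_z^3,\qquad|\nabla B(z)^Th|\le\sqrt\vartheta\,\|h\|_z .$$

Let $\omega(d)=d-\ln(1+d)$, and let $\omega_*(d)=-d-\ln(1-d)$ be its conjugate. We use four standard facts; see [17, Chapter 2] and [16, Chapter 5]. In them $z\in{\rm int}\,G$ and $d=\|y-z\|_z$.

- **(F1)** If $d<1$, then $y\in{\rm int}\,G$ and $(1-d)^2\nabla^2B(z)\preceq\nabla^2B(y)\preceq(1-d)^{-2}\nabla^2B(z)$.
- **(F2)** For $y\in{\rm int}\,G$, the quantity $B(y)-B(z)-\nabla B(z)^T(y-z)$ is at least $\omega(d)$. It is at most $\omega_*(d)$ if $d<1$.
- **(F3)** For $y\in G$ and $0<\rho<1$, we have $B(\rho z+(1-\rho)y)\le B(z)+\vartheta\ln(1/\rho)$.
- **(F4)** From a point where $B\le\min B+2$, the damped Newton method reaches $\|\nabla B(z)\|_z^*\le\epsilon<1$ in $O(\ln(2/\epsilon))$ iterations.

The *model* of $B$ with *anchor* $z$ is
$$m(y)=B(z)+\nabla B(z)^T(y-z)+\tfrac12\|y-z\|_z^2 .$$

**Lemma 2.1** *Let $\|y-z\|_z\le\delta\le1/10$. Then*
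$$|B(y)-m(y)|\le\delta^3/2, \tag{3}$$
$$\|\nabla B(y)-\nabla m(y)\|_y^*\le2\delta^2, \tag{4}$$
$$B(y')\ge m(y)+\nabla m(y)^T(y'-y)-\delta^3\quad\text{for all }y'\in{\rm int}\,G. \tag{5}$$

**Proof:** Let $d=\|y-z\|_z$. Both $\omega(d)$ and $\omega_*(d)$ are within $d^3/(3(1-d))$ of $d^2/2$, so (F2) gives (3). Integrating (F1) along the segment gives $\|\nabla B(y)-\nabla m(y)\|_z^*\le d^2/(1-d)$. Passing to the norm at $y$ costs a factor $1/(1-d)$, which gives (4). By (F2) at $y$ and (4),
$$B(y')-B(y)-\nabla m(y)^T(y'-y)\ge\inf_{s\ge0}\{\omega(s)-2\delta^2s\}=-\omega_*(2\delta^2)\ge-\delta^3/2 .$$
Together with (3), this proves (5). □

Inequality (5) holds however far $y'$ is from $y$. This is what allows us to compare states that are far apart in time.

### 2.2 Lazy Centering Algorithm

The algorithm is given a number $V\ge N$. Let $\Lambda\ge2$ be the least integer with $2^\Lambda\ge400\Lambda^2(10\Lambda)^8V$, and put
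$$\delta=(10\Lambda)^{-4},\qquad\gamma=\frac{\delta}{4\Lambda}. \tag{6}$$
Then $\Lambda=O(\ln V)$ and $2\delta^2\le\gamma/4$.

Every node has an anchor $z_v\in{\rm int}\,G_v$ and the corresponding model $m_v$. Write $m(x)=\sum_vm_v(x_v)$ and $\|h\|^2=\sum_v\|h_v\|_{z_v}^2$. The equation of the newest node $w$ is temporarily relaxed to
$$Q_wx_w=q_w+T_wx_{a(w)}+\lambda r,\qquad0\le\lambda\le\bar\lambda . \tag{7}$$
Let $X$ be the convex set of policies that satisfy (7) for some such $\lambda$ and satisfy the equations of all other nodes. The constraints $x_v\in G_v$ are not part of $X$. The *current policy* $x$ is always the exact minimizer of $m$ on $X$.

Suppose $r\ne0$, and let $x(\lambda)$ minimize $m$ when $\lambda$ is fixed. By the rank assumption $x(\lambda)$ exists for every real $\lambda$, and it is a nonconstant affine function. Hence $\psi(\lambda)=m(x(\lambda))$ is a quadratic with $\psi''=\|x'(\lambda)\|^2>0$. The current value of $\lambda$ minimizes $\psi$ on $[0,\bar\lambda]$.

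The *drift* of node $v$ is $d_v=\|x_v-z_v\|_{z_v}$. The algorithm uses estimates satisfying
$$|\hat d_v-d_v|\le\gamma/4 . \tag{8}$$
Section 4 explains how to maintain $x$ and these estimates.

---
**Algorithm 1** Processing the arrival of node $w$

1. **Attach.** From $o_w$, compute $z_w$ with $\|\nabla B_w(z_w)\|_{z_w}^*\le2\delta^2$. Set $r=Q_wz_w-q_w-T_wx_{a(w)}$. Set $\bar\lambda=1$ if $r\ne0$, and $\bar\lambda=0$ otherwise.
2. Repeat:
   - if $\max_v\hat d_v>\delta/4$, **re-anchor** a node $v$ attaining the maximum by setting $z_v:=x_v$;
   - otherwise, if $\bar\lambda>0$, **tighten** by setting $\bar\lambda:=\max\{0,\ \lambda-\delta/(4\sqrt{\psi''})\}$;
   - otherwise return.

---

Each attachment, re-anchoring or tightening is one *step*. The policy and the estimates are updated after every step. Steps are numbered consecutively over all arrivals. A superscript $t$ denotes the state after step $t$, and state $0$ is the empty tree.

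Let $d^t=\max_vd_v^t$, with $d^0=0$. We call state $t$ *good* if $d^t\le\delta$. In a good state $x_v\in{\rm int}\,G_v$ for every $v$, by (F1). The sets $X^t$ are nested in the following sense:
$$\text{for }s\le t,\text{ the restriction of any point of }X^t\text{ to the nodes of state }s\text{ lies in }X^s. \tag{9}$$

**Lemma 2.2** *Let state $t-1$ be good.*

*(i) If step $t$ attaches or re-anchors $v$, then $d_v^t\le2\delta^2$ and $d^t\le d^{t-1}+2\delta^2$.*

*(ii) If step $t$ tightens, then $\|x^t-x^{t-1}\|\le\delta/4$, with equality unless $\bar\lambda^t=0$.*

*(iii) If step $t$ is not a re-anchoring, then $d^t\le\delta/2+\gamma/4$.*

**Proof:** (i) Let $\tilde x=x^{t-1}$ and $g=\nabla m^{t-1}(x^{t-1})$. For an attachment, extend them by $z_v^t$ and $0$, respectively. Then $\tilde x\in X^t$ and $\tilde x_v=z_v^t$. Put $h=x^t-\tilde x$. By (9) and the optimality of $x^{t-1}$, we have $g^Th\ge0$.

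Moreover $\nabla m^t(\tilde x)=g+e$, where $e$ is supported on $v$ and has dual norm at most $2\delta^2$ at the new anchor. This follows from (4) for a re-anchoring, and from the choice of anchor for an attachment. The optimality of $x^t$ gives
$$0\ge\nabla m^t(x^t)^Th=g^Th+e^Th+\|h\|^2 .$$
Thus $\|h\|\le2\delta^2$, which proves (i).

(ii) The function $\psi$ is nonincreasing on $[0,\lambda]$. Hence the new value of $\lambda$ is the new $\bar\lambda$, and the claim follows from $\psi''=\|x'(\lambda)\|^2$.

(iii) Before such a step all estimates are at most $\delta/4$. Apply (8), and then (i) or (ii). □

## 3 Properties of the Sequence of Policies

### 3.1 Displacement over a Window of Steps

Define
$$\tau^t=m^t(x^t)+2\delta^3t,\qquad\tau^0=0 .$$
We write $(s,t]$ for the steps $s+1,\dots,t$. A node is *quiet* on $(s,t]$ if it is present in state $s$ and is not re-anchored in these steps.

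**Lemma 3.1** *If states $s<t$ are good, then*
$$\frac12\sum_{v\text{ quiet on }(s,t]}\|x_v^t-x_v^s\|_{z_v^s}^2\le\tau^t-\tau^s. \tag{10}$$
*A re-anchoring step taken from a good state raises $\tau$ by at most $3\delta^3$.*

**Proof:** For nodes present in state $s$, put $g_v=\nabla m_v^s(x_v^s)$ and $h_v=x_v^t-x_v^s$. By (9), $\sum_vg_v^Th_v\ge0$.

The model of a quiet node is unchanged, so
$$m_v^t(x_v^t)=m_v^s(x_v^s)+g_v^Th_v+\tfrac12\|h_v\|_{z_v^s}^2 .$$
For any other node of state $s$, apply (3) in state $t$ and (5) in state $s$:
$$m_v^t(x_v^t)\ge B_v(x_v^t)-\delta^3\ge m_v^s(x_v^s)+g_v^Th_v-2\delta^3 .$$
For a node attached during $(s,t]$, (3) and $B_v\ge0$ give $m_v^t(x_v^t)\ge-\delta^3$. There are at most $t-s$ nodes of the last two kinds. Summing over all nodes proves (10).

A re-anchoring leaves $X$ unchanged. By (3), it changes the value of $m$ at the old policy by at most $\delta^3$. Hence the minimum of $m$ rises by at most $\delta^3$. □

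In particular, $\tau$ is nondecreasing along good states. The next lemma lets every node have its own windows. Its proof is the dyadic argument of the Rademacher–Menshov inequality.

**Lemma 3.2** *Let states $s,\dots,t$ be good, with $t<2^\Lambda$. Consider a list of triples $(v,a,b)$ such that $s\le a<b\le t$ and $v$ is quiet on $(a,b]$. Suppose that, for each node, every step belongs to at most $p$ of the intervals listed with that node. Then*
$$\sum_{(v,a,b)}\|x_v^b-x_v^a\|_{z_v^a}^2\le4p\Lambda^2(\tau^t-\tau^s). \tag{11}$$

**Proof:** Split each $(a,b]$ into at most $2\Lambda$ dyadic intervals $(i2^j,(i+1)2^j]$ with $0\le j<\Lambda$. By the Cauchy–Schwarz inequality, its term in (11) is at most $2\Lambda$ times the sum of the squared displacements of $v$ over these pieces.

Each pair consisting of a node and a dyadic interval occurs at most $p$ times, and the node is quiet on that interval. For fixed $j$, the dyadic intervals contained in $(s,t]$ are disjoint. By (10) and the monotonicity of $\tau$, their squared displacements total at most $2p(\tau^t-\tau^s)$. Now sum over the $\Lambda$ values of $j$. □

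### 3.2 Accuracy of the Models and Number of Steps

Re-anchoring one node moves the others, so a long sequence of re-anchorings could in principle push some decision out of its set. We show that this cannot happen when a node of nearly largest drift is treated first. The argument is in the spirit of the greedy emptying game of Dietz and Sleator [9].

**Lemma 3.3** *Every state $t<2^\Lambda$ is good.*

**Proof:** Suppose that $t^*+1<2^\Lambda$ is the first bad state. By Lemma 2.2, step $t^*+1$ is a re-anchoring and $d^{t^*}>\delta-\gamma/4$. Put
$$\theta_j=\delta/2+(j+1)\gamma,\qquad j=0,\dots,\Lambda .$$
Then $\theta_\Lambda<d^{t^*}$. Let $t_j$ be the last state before $t^*$ with $d^{t_j}\le\theta_j$, and let $k_j=t^*-t_j\ge1$. Note that $t_0\le t_1\le\dots\le t_\Lambda$.

Every step in $(t_0,t^*]$ ends with maximum drift above $\theta_0$. By Lemma 2.2(iii), it is a re-anchoring. Lemma 3.1 therefore gives
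$$\tau^{t^*}-\tau^{t_j}\le3\delta^3k_j . \tag{12}$$

Fix $j<\Lambda$. Consider a step $b+1\in(t_{j+1},t^*]$, and let $v$ be the node that it re-anchors. Since $d^{b+1}>\theta_{j+1}$, Lemma 2.2(i) gives $d^b>\theta_{j+1}-\gamma/4$. By (8) and the choice of $v$,
$$d_v^b\ge d^b-\gamma/2>\theta_j+\gamma/4 .$$
Let $a$ be the later of $t_j$ and the step at which $v$ received the anchor $z_v^b$. In either case $d_v^a\le\theta_j$. Hence $a<b$, the node $v$ is quiet on $(a,b]$, and $\|x_v^b-x_v^a\|_{z_v^a}\ge\gamma/4$.

This produces $k_{j+1}$ triples, and the intervals belonging to any one node are disjoint. Lemma 3.2 with $p=1$, together with (12), gives
$$k_{j+1}\gamma^2/16\le12\Lambda^2\delta^3k_j .$$
By (6), $k_{j+1}\le3072\Lambda^4\delta\,k_j\le k_j/2$. Thus $1\le k_\Lambda\le2^{-\Lambda}k_0<1$, a contradiction. □

**Theorem 3.1** *Suppose the tree formed by the first $k\le N$ nodes has barrier value at most $V$. Then Algorithm 1 processes these nodes in at most $300\Lambda^2\delta^{-2}V=O(V\ln^{10}V)$ steps, and $\tau^t\le2V$ throughout.*

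**Proof:** Consider a state $t<2^\Lambda$ reached while these nodes are processed. By Lemma 3.3, it and all earlier states are good. Let $x^*$ be feasible in (2) for the tree of $k$ nodes. Its restriction lies in $X^t$. Sum (5), with $y=x_v^t$ and $y'=x_v^*$, over the at most $t$ nodes present. The optimality of $x^t$ and $B_v\ge0$ give $m^t(x^t)\le\sum_vB_v(x_v^*)+\delta^3t$. Hence
$$\tau^t\le V+3\delta^3t . \tag{13}$$

After a node receives an anchor its drift is at most $2\delta^2$. When it is next re-anchored its drift exceeds $\delta/4-\gamma/4$. In between it is quiet and moves by at least $\delta/8$. By Lemma 3.2, there are at most $256\Lambda^2\delta^{-2}\tau^t$ re-anchorings.

By Lemma 2.2(ii) and (10), a tightening that leaves $\bar\lambda>0$ raises $\tau$ by at least $\delta^2/32$. There are at most $2N\le2V$ other steps. Therefore
$$t\le2V+288\Lambda^2\delta^{-2}\tau^t\le289\Lambda^2\delta^{-2}V+864\Lambda^2\delta\,t .$$
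Since $864\Lambda^2\delta<0.03$, we obtain $t\le300\Lambda^2\delta^{-2}V<2^\Lambda-1$. Thus step $2^\Lambda-1$ is never reached, and the bound covers all steps. Substituting it in (13) gives $\tau^t\le2V$. □

## 4 Decomposition of the Quadratic Model

A single step may change every component of $x$, so the policy must be stored implicitly. We use a balanced hierarchy of quadratic recourse functions. A related multiscale representation is used for a fixed problem in [10].

### 4.1 Recourse Functions of Clusters

Add a vertex without variables above the root. Identify each node $v$ with the edge $\{a(v),v\}$, which carries the model $m_v$ and the equation of $v$. In (7), $\lambda$ is held at its current value.

A *boundary vertex* of a set of edges is a vertex incident to edges both inside and outside the set. A *cluster* $C$ is a connected set of edges whose boundary $\partial C$ has at most two vertices. A *top tree* is a binary tree of clusters. Its leaves are the single edges, its root is the set of all edges, and each nonleaf cluster is the union of two children that share exactly one vertex.

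**Lemma 4.1** (Alstrup, Holm, de Lichtenberg and Thorup [1]). *For a tree with at most $N$ edges, a top tree of height $O(\ln N)$ can be maintained deterministically under the addition of leaves. An addition takes $O(\ln N)$ time and replaces $O(\ln N)$ clusters. The ancestors of a new cluster are also new.*

Let $H=O(\ln N)$ bound the number of clusters containing any one edge. The recourse function of a cluster is
$$\eta_C(y)=\min\Big\{\sum_{v\in C}m_v(x_v)\ :\ x\text{ satisfies the equations of }C,\ \ x_{\partial C}=y\Big\}. \tag{14}$$
Every nonboundary vertex of $C$ that carries variables has its own edge in $C$. The objective is therefore strictly convex in the free variables. It follows that $\eta_C$ is a convex quadratic on an affine domain, and that the minimizer $E_C(y)$ is unique and affine in $y$. The current policy agrees on $C$ with $E_C(x_{\partial C})$.

For $y,y'$ in the domain, the Hessian of $\eta_C$ defines the seminorm
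$$|y-y'|_C^2=\sum_{v\in C}\|E_C(y)_v-E_C(y')_v\|_{z_v}^2 . \tag{15}$$
For a child $C'$ of $C$, let $P_{C'}(y)=E_C(y)_{\partial C'}$. The restriction of $E_C(y)$ to $C'$ is $E_{C'}(P_{C'}(y))$. Hence
$$|P_{C'}(y)-P_{C'}(y')|_{C'}\le|y-y'|_C . \tag{16}$$

We store $\eta_C$ with its domain, the maps $P_{C'}$, and the map $E_C$ when $C$ is a single edge. The data of a cluster are obtained from those of its children by linear elimination in at most $3n$ variables, in $O(n^3)$ operations.

In each step we *rebuild*, from the bottom up, the clusters containing the newest node or the re-anchored node. In an attachment we also rebuild the new clusters and those containing the edge of the parent. The latter include every old cluster whose boundary changes. The rebuilt clusters number $O(\ln N)$ and are closed under taking ancestors.

Three trial values of $\lambda$, each followed by rebuilding, determine $\psi$ and hence the correct value of $\lambda$. So this work takes $O(n^3\ln N)$ operations per step. Any exact decision $x_v$ is found in $O(n^2\ln N)$ operations by applying the stored maps from the top down.

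### 4.2 Drift Estimates and Complexity

Let $\zeta=\gamma/(4H)$. Each cluster stores a boundary value $\hat y_C$. At the end of every step we *visit* the top cluster, whose boundary is empty. A visit to $C$ sets $\hat y_C:=x_{\partial C}$ and computes $x_{\partial C'}$ for both children. It then visits each child $C'$ that was rebuilt in this step or satisfies
$$|x_{\partial C'}-\hat y_{C'}|_{C'}>\zeta . \tag{17}$$
A visit to a single edge $C=\{v\}$ sets $\hat d_v:=\|E_C(\hat y_C)_v-z_v\|_{z_v}$. The estimates are kept in a heap.

**Lemma 4.2** *These estimates satisfy (8).*

**Proof:** After every step, each cluster $C$ and child $C'$ satisfy $|P_{C'}(\hat y_C)-\hat y_{C'}|_{C'}\le\zeta$. If $C$ was visited, this holds by construction. Otherwise neither $C$ nor $C'$ was rebuilt or visited, and the inequality is inherited from the preceding state. By (16),
$$|x_{\partial C'}-\hat y_{C'}|_{C'}\le|x_{\partial C}-\hat y_C|_C+\zeta .$$
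The error is zero at the top, so it is at most $H\zeta=\gamma/4$ at an edge. Equation (15) and the triangle inequality now give (8). □

**Theorem 4.1** *Given $V\ge N$, there is a deterministic algorithm that, after each of at most $N$ arrivals, either holds a policy satisfying all equations with $x_v\in{\rm int}\,G_v$ for all $v$, or stops and reports correctly that the barrier value exceeds $V$. In total it makes $O(V\ln^{10}V)$ oracle calls and $O(n^3V\ln^{16}V)$ other operations. Each decision $x_v$ can be read in $O(n^2\ln N)$ operations.*

**Proof:** First suppose the barrier value is at most $V$. Theorem 3.1 and (F4) bound the oracle calls. Rebuilding takes $O(n^3\Lambda^{11}V)$ operations in all, and there are $O(\Lambda^{11}V)$ visits to clusters that have just been rebuilt.

Consider any other visit, to a cluster $C$ in step $b$, and let $a$ be the step of the preceding visit to $C$. Every rebuilt cluster is visited, so $C$ was not rebuilt in $(a,b]$. Its nodes are therefore quiet on $(a,b]$, and its equations are unchanged. By (15) and (17),
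$$\sum_{v\in C}\|x_v^b-x_v^a\|_{z_v^a}^2>\zeta^2 .$$
List the triples $(v,a,b)$, $v\in C$, for all such visits. The intervals of one cluster are disjoint, and an edge lies in at most $H$ clusters at a time. Lemma 3.2 therefore applies with $p=H$. Since $\tau\le2V$, the number of these visits is at most
$$8H\Lambda^2V/\zeta^2=O(\Lambda^{15}V).$$
A visit costs $O(n^2+\ln N)$ operations, including the heap update. This proves the stated bounds.

In general, run the algorithm with counters, and stop if the number of steps or operations would exceed the bounds just proved. A stop shows that the barrier value exceeds $V$. Until then fewer than $2^\Lambda$ steps have been taken, so all states are good by Lemma 3.3, which makes no assumption on the barrier value. Whenever Algorithm 1 returns we have $\bar\lambda=0$. The current policy then satisfies all equations and lies in the interiors of the sets. □

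## 5 Multistage Stochastic Convex Problem

### 5.1 Maintaining a Policy within a Budget

We return to (1), under the assumptions of Section 1. For $0<\rho<1$ put
$$V_\rho=2N\Big(1+\vartheta\ln\frac1\rho+\ln\frac{N+1}\rho\Big).$$

**Theorem 5.1** *Let $\beta>0$ and $0<\rho<1$. There is a deterministic algorithm that, after each of at most $N$ adaptively chosen arrivals, does one of the following:*

*(a) it holds a feasible policy for (1) of cost less than $\beta$, any decision of which can be read in $O(n^2\ln N)$ operations;*

*(b) it stops and reports correctly that no feasible $\rho$-interior policy has cost at most $(1-\rho)\beta$.*

*In total it makes $O(V_\rho\ln^{10}V_\rho)$ oracle calls and $O(n^3V_\rho\ln^{16}V_\rho)$ other operations.*

**Proof:** We build an auxiliary tree in which the budget is passed from node to node. Node $v$ has variables
$$(y_v,x_v,b_v,s_v)\in G_{a(v)}\times G_v\times[0,2\beta]^2 .$$
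Here $y_v$ copies the parent's decision, $b_v$ is the budget for the children of $v$, and $s_v$ is the budget for its later siblings.

If $v$ is a first child, its auxiliary parent is $a(v)$. We impose $y_v=x_{a(v)}$ and write $\iota_v=b_{a(v)}$. Otherwise its auxiliary parent is the preceding sibling $u$. We then impose $y_v=y_u$ and write $\iota_v=s_u$. The remaining equations are $Q_vx_v=q_v+T_vy_v$ and
$$\begin{aligned}&c_v(x_v)+b_v+s_v=\iota_v&&\text{if }a(v)\text{ is a sum node},\\&c_v(x_v)+b_v=\iota_v,\quad s_v=\iota_v&&\text{if }a(v)\text{ is a max node}.\end{aligned} \tag{18}$$
The root has no $y_v$ and uses the first line with $\iota_v=\beta$.

Each arrival adds one auxiliary leaf with at most $2n+2$ variables. Its equations are block triangular and have full row rank. Its barrier is the sum of $B_{a(v)}(y_v)$, $B_v(x_v)$, and $-\ln(b(2\beta-b)/\beta^2)$ for $b=b_v$ and $b=s_v$. The value of this barrier at $(o_{a(v)},o_v,\beta,\beta)$ is at most $2$. Apply Theorem 4.1 with $V=V_\rho$.

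Each budget pays for a family of sibling subtrees: those of the children of $v$ for $b_v$, those of its later siblings for $s_v$, and those of $v$ and its later siblings for $\iota_v$. The *cost* of such a family is the sum or the maximum of the values $\Theta_u$ at its roots, according to the type of their parent. An empty family costs zero.

In an interior auxiliary policy all budgets are positive. By (18) and induction in reverse order of arrival, each budget exceeds the cost of its family. At the root this gives $\Theta_{\rm root}(x)<\beta$, which proves (a).

Now suppose that $x$ is feasible, is $\rho$-interior, and costs at most $(1-\rho)\beta$. Let $\sigma=\rho\beta/(N+1)$. Define the *need* of a budget as the cost of its family plus $\sigma(1+k)$, where $k$ is the number of nodes in that family. The need at the root is at most $\beta$.

In the first case of (18), the need of $\iota_v$ equals $c_v(x_v)$ plus the needs of $b_v$ and $s_v$. In the second case, it is at least $c_v(x_v)$ plus the need of $b_v$, and also at least the need of $s_v$. We can therefore solve (18) in order of arrival so that every budget covers its need. Since costs are nonnegative, all budgets lie in $[\sigma,\beta]$.

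Each budget barrier is then at most $\ln((N+1)/\rho)$. By (F3), each of the other two barriers at a node is at most $1+\vartheta\ln(1/\rho)$. The auxiliary barrier value is thus at most $V_\rho$, so the algorithm of Theorem 4.1 does not stop. This proves (b). □

### 5.2 Scenario Generation and Tracking the Optimum

A *generator* is any procedure that inspects a feasible policy for the current tree and either accepts it or adds nodes. In applications the trees are relaxations of a larger problem, and acceptance means that the policy is adequate for that problem. We do not count the generator's own work, including the decisions it reads.

**Theorem 5.2** *Suppose that at most $N$ nodes arrive, and that every tree that occurs has a feasible $\rho_0$-interior policy of cost at most $R$, where $\rho_0\in(0,1]$ and $R$ are known. Let $0<\epsilon\le R$ and $\rho=\rho_0\epsilon/(9R)$. A run means one execution of the algorithm of Theorem 5.1 with this $\rho$.*

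*(i) For any generator, $O(\ln(2R/\epsilon))$ runs produce a policy, accepted on one of the trees, whose cost is at most $\epsilon$ above the optimal value of the final tree.*

*(ii) If $c_{\rm root}\ge1$ on $G_{\rm root}$ and $\epsilon\le1$, then $O(\epsilon^{-1}\ln(2R))$ runs maintain a feasible policy of cost at most $1+\epsilon$ times the optimal value after every arrival.*

**Proof:** Each run begins by processing the nodes received so far. Let ${\rm opt}\le R$ be the current optimal value, which never decreases. Mix an optimal policy with the $\rho_0$-interior one, giving the latter weight $\alpha=\epsilon/(9R)$. The mixture is $\rho$-interior and, by convexity, costs at most ${\rm opt}+\alpha R$. Hence, if a run with $\beta\le2R$ stops, then
$${\rm opt}>(1-\rho)\beta-\alpha R\ge\beta-\epsilon/3 . \tag{19}$$

(i) Continue each run until it stops or its policy is accepted. By (19), a run with $\beta=2R$ ends in acceptance. Starting from $[\beta_-,\beta_+]=[0,2R]$, run at the midpoint. The midpoint replaces $\beta_+$ on acceptance and $\beta_-$ on a stop. At all times we have an accepted policy of cost below $\beta_+$, and ${\rm opt}\ge\beta_--\epsilon/3$. Terminate when $\beta_+-\beta_-\le\epsilon/2$.

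(ii) Use the budgets $\beta_j=(1+\epsilon/3)^j$, starting at $j=1$ and increasing $j$ at each stop. By (19) and ${\rm opt}\ge1$, during run $j$ we have ${\rm opt}\ge\beta_{j-1}-\epsilon/3$. Hence
$$\beta_j\le(1+\epsilon/3)^2\,{\rm opt}\le(1+\epsilon)\,{\rm opt}\le2R .$$
This proves the accuracy claim, justifies the use of (19) at the next stop, and bounds $j$. □

### 5.3 Lower Bounds

In this subsection the sets and barriers are accessible only through the oracle and the points $o_v$. Given a node and a point, the oracle returns the value, gradient and Hessian of the barrier, or states that the point is outside its domain. Algorithms may be randomized. They need only output the first stage decision of a suitable policy, and need be correct only with probability $2/3$ at each arrival.

**Theorem 5.3** *Let $N\ge3$. The following hold already for two-stage problems with $n=4$ and $\vartheta=101$.*

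*(i) For $\epsilon\le1/200$, the task in Theorem 5.2(ii), with $\rho_0=1/5$ and $R=1/\epsilon$, requires $\Omega(N\min\{N,1/\epsilon\})$ oracle calls in expectation on some instance.*

*(ii) If leaves may be deleted as well as added, the task in Theorem 5.1, with at most $N$ additions and $\rho=1/(5000N)$, requires $\Omega(N^2)$ oracle calls in expectation on some instance.*

The proof hides a small cut in one scenario, using the following lemma.

**Lemma 5.1** *Let $B$ be a self-concordant barrier of complexity value $2$ for a compact convex set $G$. Let $\ell$ be affine and nonnegative on $G$, with $\ell>1/4$ somewhere on $G$. Then $G\cap\{\ell\ge1/8\}$ has a self-concordant barrier of complexity value $101$ that agrees with $20B$, together with its first two derivatives, wherever $\ell\ge1/4$.*

**Proof:** Put $\phi(u)=0$ for $u\ge1$, and for $0<u<1$ put
$$\phi(u)=-\ln u+(u-1)-\tfrac12(u-1)^2+\tfrac13(u-1)^3 .$$
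This function is nonnegative and $C^3$. On $(0,1)$ it satisfies $|\phi'|\le1/u$, $\phi''\ge u^{-2}-3$ and $|\phi'''|\le2u^{-3}$.

Let $F=20B+\phi(8\ell-1)$. It tends to infinity at the boundary of the smaller set, and the inequalities of Definition 2.1 need checking only where $u=8\ell-1\in(0,1)$. At such a point, for a direction $h$, let $\chi=\nabla^2B[h,h]$ and $k=8\nabla\ell^Th$. By (F1) and $\ell\ge0$ on $G$, we have $|k|\le8\ell\sqrt\chi\le2\sqrt\chi$. Hence
$$\nabla^2F[h,h]\ge20\chi+k^2/u^2-3k^2\ge8\chi+k^2/u^2=:S .$$
Moreover,
$$|\nabla^3F[h,h,h]|\le40\chi^{3/2}+2|k/u|^3\le2S^{3/2},$$
$$|\nabla F^Th|\le20\sqrt{2\chi}+|k/u|\le\sqrt{101\,S}.\qquad\square$$

**Proof of Theorem 5.3:** (i) Let $K=\lfloor(N-1)/2\rfloor$, and let $M$ be the largest power of $4$ not exceeding $\min\{K,1/(200\epsilon)\}$. List the grid $\{0,\dots,\sqrt M-1\}^2$ as $p_1,\dots,p_M$ in the order of the Hilbert curve [19]. In this order each aligned block of $4^l$ indices fills a square of side $2^l$, and consecutive blocks fill adjacent squares. Taking the least $l$ with $4^l\ge|i-j|$ gives
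$$|p_i-p_j|^2\le20\,|i-j| . \tag{20}$$

Let $G=\{(\xi,\nu)\in\mathbb R^2\times\mathbb R:|\xi|^2\le\nu\le2M\}$. Its barrier $B=-\ln(\nu-|\xi|^2)-\ln(2M-\nu)$ has complexity value $2$ and minimizer $(0,M)$. The functions
$$\ell_j(\xi,\nu)=(\nu-|\xi|^2)+|\xi-p_j|^2$$
are affine and nonnegative on $G$. The caps $U_j=G\cap\{\ell_j<1/4\}$ are disjoint and do not contain $(0,M)$.

The *base instance* is as follows. Intervals carry their logarithmic barriers, and each $o_v$ is the minimizer of its barrier.

- The root has $(\xi,\nu,\kappa)\in G\times[0,60M]$, with barrier $B$ on $G$ and cost $1+\kappa$. All other costs are zero.
- Next come $K$ scenarios. Each copies $(\xi,\nu)$ into $G$ and has barrier $20B$.
- Last come $M$ test scenarios. Test $j$ has one variable $s_j\in[0,60M]$ and the equation $s_j=\kappa-20j-\ell_j(\xi,\nu)$.

The first stage decision $(0,M,30M)$ gives $s_j\in[7M,30M]$ for every $j$. It therefore defines a $1/5$-interior policy of cost at most $31M\le1/\epsilon$.

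After test $j$, feasibility requires $\kappa\ge20j+\ell_j$. By (20), the decision $(p_j,|p_j|^2,20j)$ is feasible. So the optimal value is $1+20j$, and every $(1+\epsilon)$-optimal policy satisfies
$$\ell_j(\xi,\nu)\le21M\epsilon<1/8 . \tag{21}$$

For $i\le K$ and $j\le M$, modify the base instance by giving scenario $i$ the set $G\cap\{\ell_j\ge1/8\}$ and the barrier of Lemma 5.1. The points $o_v$ and the interior policy above are unchanged. The output after test $j$ satisfies $\ell_j<1/8$ with probability at least $2/3$ on the base instance. It does so with probability at most $1/3$ on the modified instance, where such an output is infeasible.

With the same random choices, the two executions coincide until scenario $i$ is queried in $U_j$. On the base instance such a query therefore occurs with probability at least $1/3$. Since the caps are disjoint, the expected number of calls is at least $KM/3$.

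(ii) Let $M$ be the largest power of $4$ not exceeding $K$. Use the equation $s_j=\kappa-\ell_j$ in test $j$, delete each test before the next arrives, and take $\beta=9/8$. On the base instance the optimal value is always $1$.

Mixing an optimal policy with the interior policy, with weight $1/(1000M)$ on the latter, gives a $\rho$-interior policy of cost at most $1.031<(1-\rho)\beta$. A correct answer after test $j$ must therefore come from a policy of cost below $\beta$, and any such policy has $\ell_j<1/8$. The same comparison with modified instances gives $KM/3=\Omega(N^2)$ calls. □

## 6 Conclusions And Future Work

We have shown that, for a fixed budget and nonnegative costs, a self-concordant tree can be grown adaptively at an amortized cost per node that is polylogarithmic in its size. The number of stages does not enter the bound. The additive accumulation of complexity values found in [6] is still present, but it now bounds the total number of local model updates over the whole history of the tree. The lower bounds show that neither an accurate optimum after every arrival nor arbitrary deletions can be supported at a comparable cost in the oracle model.

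The bounds are amortized and assume exact arithmetic. The powers of the logarithm are large, and we make no claim about practical performance. Reducing these powers and giving a finite precision analysis remain open. The instance in Theorem 5.3(i) uses a carefully chosen order of arrival, and it would be useful to know how far the factor $1/\epsilon$ can be reduced when scenarios arrive in random order.

## References

[1] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 1(2):243–264, 2005.

[2] S. Bhattacharya, P. Kiss, and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. In *SODA*, 2023.

[3] J. van den Brand, Y. P. Liu, and A. Sidford. Dynamic maxflow via dynamic interior point methods. In *STOC*, 2023.

[4] M. S. Casey and S. Sen. The scenario generation algorithm for multistage stochastic linear programming. *Mathematics of Operations Research*, 30(3), 2005.

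[5] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *STOC*, 2024.

[6] M. Chen and S. Mehrotra. Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem. Technical Report 2007-04, Northwestern University, 2007.

[7] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. In *STOC*, 2019.

[8] M. Colombo, J. Gondzio, and A. Grothey. A warm-start approach for large-scale stochastic linear programs. *Mathematical Programming*, 127, 2011.

[9] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, 1987.

[10] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *STOC*, 2021. arXiv:2011.05365.

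[11] J.-L. Goffin, Z.-Q. Luo, and Y. Ye. Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 6(3), 1996.

[12] K. Harish. Warm-start interior-point methods for online second-order cone programming. arXiv:2607.24778, 2026.

[13] M. Kaess, H. Johannsson, R. Roberts, V. Ila, J. J. Leonard, and F. Dellaert. iSAM2: incremental smoothing and mapping using the Bayes tree. *International Journal of Robotics Research*, 31(2), 2012.

[14] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[15] S. Mehrotra and M. G. Özevin. On the implementation of interior point decomposition algorithms for two-stage stochastic conic programs. *SIAM Journal on Optimization*, 19(4), 2009.

[16] Yu. Nesterov. *Lectures on Convex Optimization*. Springer, second edition, 2018.

[17] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

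[18] A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. In *ICML*, 2016.

[19] H. Sagan. *Space-Filling Curves*. Springer, 1994.

[20] Y. Song and J. Luedtke. An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. *SIAM Journal on Optimization*, 25(3), 2015.

[21] E. A. Yıldırım and S. J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM Journal on Optimization*, 12(3), 2002.

[22] B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41(5), 2013.

[23] G. Zhao. A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. *Mathematical Programming*, 90(3), 2001.
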